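# THE MAXIMUM NUMBER OF SOLUTIONS GENERATED BY THE SIMPLEX METHOD: TIGHT BOUNDS IN A POLYNOMIAL RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract** Kitahara and Mizuno show that Dantzig's simplex method generates $O(nm\kappa\log(m\kappa))$ different basic feasible solutions for an LP with $m$ equations and $n$ variables. Here $\kappa$ is the ratio of the largest to the smallest positive component of such solutions. Their lower bounds are $\kappa$ and $m$. We prove the lower bound $\Omega(nm\kappa\log\min\{\kappa,m\})$ when $n$ is polynomial in $m$ and $\kappa$ lies between a large constant and $2^{(1-\varepsilon)\min\{m,n/2\}}$. The examples are degenerate, and ties in the ratio test are broken by the smallest index.

We also sharpen the upper bound. When $\kappa$ is in addition polynomial in $m$, the two bounds give the exact order $nm\kappa\log\kappa$. When $\kappa$ is superpolynomial in $m$, this order is not attained.

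**Keywords:** Linear programming, simplex method, basic feasible solutions, degeneracy, Klee-Minty's LP

## 1. Introduction

Extending an argument of Ye [12], Kitahara and Mizuno [9] estimate how many different BFSs (basic feasible solutions) Dantzig's simplex method can generate for

$$\min\ \mathbf c^\top\mathbf x\quad\text{subject to}\quad \mathbf A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0. \tag{1.1}$$

We assume that $\mathbf A$ has full row rank and that an optimal solution exists. Consider problems with at most $m$ equations and at most $n$ variables, in which all positive components of all BFSs lie in $[\delta,\gamma]$. Following [8], we write $M(m,n,\delta,\gamma)$ for the largest number of BFSs generated, that is, of nondegenerate pivots, over all such problems and initial bases. With $\kappa=\gamma/\delta$, the upper bound in [9] is

$$n\lceil m\kappa\log(m\kappa)\rceil. \tag{1.2}$$

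Kitahara, Matsui, and Mizuno [6] refine (1.2), without changing its order when $n\ge 2m$.

Kitahara and Mizuno [7, 8] ask how close (1.2) is to the truth. For $n=2m$, they prove $M\ge\kappa$ when $\kappa=2^m-1$, by a variant of Klee-Minty's LP [10], and $M\ge m$ when $\kappa=1$. Their bounds for other parameters are derived from these two and do not exceed $\max\{\kappa,m\}$. We know of no published lower bound for $M$ that contains the product $nm\kappa$.

The examples in [8] are nondegenerate, so no rule for ties in the ratio test is needed there. We complete the definition of the method by letting *the tied variable of smallest index leave*. Fix $\varepsilon\in(0,1)$. Our main result, Theorem 5.1, is that

$$M(m,n,\delta,\gamma)=\Omega\big(nm\kappa\log\min\{\kappa,m\}\big) \tag{1.3}$$

for $m\le n\le m^{1/\varepsilon}$ and $\kappa_0\le\kappa\le 2^{(1-\varepsilon)\min\{m,n/2\}}$. The implied constant and $\kappa_0$ depend only on $\varepsilon$. In Theorem 6.1 we prove, for all $\kappa\ge2$ and any tie-breaking, that

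$$M(m,n,\delta,\gamma)=O\left(n\kappa\log\kappa\,\Big(1+\frac{m}{\log(2+\log\kappa/\log(2m))}\Big)\right). \tag{1.4}$$

Hence $M=\Theta(nm\kappa\log\kappa)$ when $n$ and $\kappa\ge\kappa_0$ are polynomial in $m$. For example, when $n=2m$ and $\kappa=m$, the lower bound in [8] has order $m$, while the true order is $m^3\log m$. For polynomially bounded $n$, it also follows that (1.2) has the right order exactly when $\log\kappa=\Theta(\log m)$.

We do not claim (1.3) for nondegenerate problems or for other leaving rules, and its range excludes the extreme case $\kappa=2^m-1$ of [8]. For superpolynomial $\kappa$, a gap remains between (1.3) and (1.4).

Our construction contains the LP of [7, 8]. Deforming right hand sides, and scaling columns to set the priorities of Dantzig's rule, are standard techniques [2, 10]. Fearnley and Savani [3] use gadgets to schedule the pivots of this rule for another purpose. We also use the intersection properties of Reed-Solomon and Hadamard codes.

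## 2. A Degenerate Extension of Klee-Minty's LP

The parameters are integers $k,K,r\ge1$, a prime $p$, a power of two $L$, and a nonempty set $J$ of polynomials $h(X)=h_0+\dots+h_{r-1}X^{r-1}$ over $\mathbb F_p$. We put $N=2^k$ and $t=2r4^K$, and assume that

$$t\le p<L,\qquad L\ge10^4,\qquad t4^K\le N. \tag{2.1}$$

All variables below are nonnegative.

The LP contains a *shuttle*, which takes $LN-1$ pivots to cross. Two *networks* reverse the objective on the shuttle $2K$ times for each $h\in J$. The reduced costs of the shuttle are small, so Dantzig's rule would normally ignore it. To prevent this, *locks* temporarily spread the competing reduced costs over many variables of value zero.

**The shuttle.** With $\phi=u_1+\dots+u_k$, its equations are

$$\begin{aligned}
u_i+u_i'&=2^i-1-2\textstyle\sum_{j<i}u_j &&(1\le i\le k),\\
u_{k+i}+u'_{k+i}&=N+(-1)^i(2\phi-N+1)&&(1\le i\le L-1).
\end{aligned} \tag{2.2}$$

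Let $\Phi$ be the sum of all the $u_i$.

**Lemma 2.1.** *The feasible bases of (2.2) are the choices of one variable from each pair. Their basic values lie in $[1,2N]$, and $0\le\Phi<LN$ on the feasible set. Suppose that the improving variable of smallest pair index always enters. Then maximizing $\Phi$ from $\mathbf u=\mathbf 0$ takes $LN-1$ pivots, and so does minimizing $\Phi$ from the maximizer. All nonbasic reduced costs in both runs are $\pm1$.*

*Proof.* For the first $k$ equations, Lemma 2.1 and Theorem 3.1 of [8] give the following facts. The feasible bases are the choices of one variable from each pair, the basic values lie in $[1,N-1]$, and $0\le\phi\le N-1$. Maximizing $\phi$ from $\mathbf 0$, or minimizing it from its maximizer, takes $N-1$ pivots. Each pivot changes $\phi$ by 1, and all nonbasic reduced costs are $\pm1$.

The other right hand sides therefore lie in $[1,2N-1]$, which proves the assertions on bases. Let $I$ be the set of $i$ for which $u_{k+i}$ is basic. Then

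$$\Phi=\text{const}+\Big(1+2\sum_{i\in I}(-1)^i\Big)\phi+\sum_{i\notin I}u_{k+i}-\sum_{i\in I}u'_{k+i}.$$

If $I$ is an initial or a final segment of $\{1,\dots,L-1\}$, the coefficient of $\phi$ is $(-1)^{|I|}$. Thus each run alternates between $N-1$ pivots in the first $k$ pairs and one pivot in the next additional pair. This makes $L(N-1)+L-1$ pivots. Each additional pair has right hand side 1 when it is used, so the maximum of $\Phi$ is $LN-1$. □

We put $\psi=30\Phi/(LN)$, so that $0\le\psi<30$.

**The networks.** Fix $T\subseteq\mathbb F_p$ with $|T|=t$. There are two identical networks, numbered $\nu=1,2$, and we often omit $\nu$. Each has *entry nodes* $[a,v]$ and *test nodes* $[a,v,i]$, where $a\in T$, $v\in\mathbb F_p$, and $0\le i<r$. We call $i$ the *layer*. The variables are as follows.

- A *root* $z_h$ for each $h\in J$ sends $z_h/t$ into each node $[a,h(a)]$. These $t$ nodes form the *graph* of $h$.
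- Each entry node $[a,v]$ has a *level arc* for each level $l=0,\dots,K$. With value $x$, it takes $4^{-l}x$ from $[a,v]$ and sends $x$ into $[a,v,0]$.
- Each test node $[a,v,i]$ has a *digit arc* for each digit $d\in\mathbb F_p$. It carries its value to $[a,v-da^i,i+1]$, where $a^0=1$. If $i=r-1$, the arc leaves the network instead. It is then *accepting* if $v=da^{r-1}$ and *rejecting* otherwise.
- There is one *idle variable* $o_\nu$.

We require inflow to equal outflow at every node, and

$$o_\nu+\sum(\text{accepting arcs})-\sum(\text{rejecting arcs})=\beta_\nu, \tag{2.3}$$

where $\beta_\nu$ abbreviates an expression given in (2.7).

**Gates and locks.** For each network and each $l=1,\dots,K$, let $X_l$ be the sum of its arcs of level $l$. We add a *gate*, which has two variables of its own and the equation

$$G+g=X_l. \tag{2.4}$$

Each network has $r+1$ *families* of labelled variables. The digit arcs of one layer form a family, labelled by their digits. The last family consists of the arcs of positive level, labelled by their levels, and the idle variable, which has a separate label. Identify the labels of each family with distinct nonzero vectors of $\mathbb F_2^{\log_2L}$.

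For each family and each of the $L$ vectors in this space, let $P$ be the sum of the members whose labels have inner product 1 with that vector. We add a *lock*, which has three variables of its own and the equations

$$Y+w=P,\qquad w+w'=0. \tag{2.5}$$

For two different labels of a family, exactly $L/4$ of these sums contain the first and omit the second.

**Switches.** Summing over all locks and gates, put $D_j=\mu_j\sum w+\chi_j\sum g$, where

$$(\mu_0,\chi_0)=(\mu_3,\chi_3)=(1,1),\qquad(\mu_1,\chi_1)=(-L^{-2},1),\qquad(\mu_2,\chi_2)=(8/L,0).$$

We add three *switches* $(s_i,s_i')$ and a variable $e$, with the equations

$$s_i+s_i'=\tfrac32(D_{i-1}-D_i)\quad(i=1,2,3),\qquad e+\sum g+\sum(\text{all rejecting arcs})=0. \tag{2.6}$$

Finally,

$$\beta_1=1+D_0+\Psi,\qquad\beta_2=31+D_0-\Psi,\qquad\Psi=\psi+\sum_{i=1}^3(s_i-s_i'). \tag{2.7}$$

We call the system defined so far the *core*. At every feasible point, the variables $w,w',g,e,s_i,s_i'$ and the rejecting arcs vanish. Hence $\beta_1=1+\psi$ and $\beta_2=31-\psi$ lie in $[1,31]$.

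**The objective function.** The following sums run over both networks. Let $F_{i,d}$ be the sum of the digit arcs in layer $i$ with digit different from $d$. Let $F_*$ be the sum of all arcs of positive level and all variables $G$, and let $F_o=o_1+o_2$. For each $h\in J$ in turn, list the three functions

$$F_*+\sum_{i=0}^{r-1}F_{i,h_i},\qquad F_o,\qquad 2z_{1,h}+z_{2,h}. \tag{2.8}$$

This gives a sequence $f_1,\dots,f_{3|J|}$. For each of the $rp+2$ functions $F$, we add the equation

$$\sum_\tau y_{F,\tau}=1+F, \tag{2.9}$$

where $\tau$ runs over $\infty$ and the indices for which $F$ is a summand of $f_\tau$. For a small $\eta>0$, we minimize

$$\sum_{F}\sum_{\tau<\infty}\eta^\tau y_{F,\tau}+\sum_{3\mid\tau}\eta^\tau f_\tau. \tag{2.10}$$

**Scaling and numbering.** Each variable $x$ gets a *weight* $\omega$, and the actual variable of the LP is $x/\omega$.

| Variables | Weights |
|---|---|
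| $u_i,u_i'$ | a common value in $[N,2N]$, strictly decreasing in $i$ |
| $w,w'$ | $L^2$ |
| roots, level arcs, $g,Y,e$ | $1$ |
| switches $1,2,3$ | $10^{-1},\ 10^{-2},\ 14/L$ |
| $G$ | in $[10^{-3},2\cdot10^{-3}]$, strictly decreasing along $(l,\nu)=(1,1),(1,2),(2,1),\dots$ |
| $o_2$, $o_1$, digit arcs | $10^{-4},\ 10^{-5},\ 10^{-6}$ |
| $y_{F,\tau}$ | in $[10^{-7},2\cdot10^{-7}]$, strictly decreasing in $\tau$ |

The variables are numbered in the following order of groups: shuttle variables; roots and idle variables; level arcs; digit arcs by increasing layer; $G$; $g$; $Y$; $w$; $w'$; switch variables; $e$; $y$. We call the resulting LP the *extension*.

**Lemma 2.2.** *The extension has the following properties.*

1. *It has $k+O(r(L+p^2))$ equations and $2k+O(r(L+|J|+p^3))$ variables.*
2. *All positive components of its BFSs lie in $[2^{-k-1},2^{31}]$.*

*Proof.* Property 1 is a direct count, using $K<t\le p$.

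Take any BFS, and make the following choices within its support. Choose a vertex of the shuttle. In each network choose a root or the idle variable, and one outgoing arc at every node of positive inflow. In each equation (2.9) choose one variable $y_{F,\tau}$. No rejecting arc is chosen, so these choices determine a feasible point. Its variables $G$ and $Y$ are sums of network variables, so its whole support lies in that of the BFS. It therefore equals the BFS.

We first bound the unscaled values. If the idle variable is chosen in a network, it equals $\beta_\nu$ and all arcs vanish. Otherwise the level arcs sum to $\beta_\nu$, as do the arcs of each layer. The root then has a value $z\in[4^{-K},31]$, and every positive arc is at least $z/t$. It follows that $G,Y\le31$ and $1+F\le125$.

Thus all positive values outside the shuttle lie in $[4^{-K}/t,125]\subseteq[1/N,125]$, and their weights lie in $[10^{-7},1]$. By Lemma 2.1, the positive scaled values of the shuttle lie in $[1/(2N),2]$. □

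## 3. Dantzig's Simplex Method for the Extension

We continue to use the unscaled variables. The *gain* of a nonbasic variable is minus its reduced cost, and its *rate* is its gain times its weight. Dantzig's rule chooses a variable of largest positive rate. Scaling does not affect the ratio test.

We first study the core. A feasible basis of the core is *regular* if it consists of

- one variable of each shuttle pair, gate, and switch, and two variables of each lock,
- one root or the idle variable in each network, and one outgoing arc at each node,
- the variable $e$.

A gate is *open* if $G$ is basic and *closed* otherwise. A lock is *free*, *engaged*, or *stuck* if its nonbasic variable is $w$, $Y$, or $w'$, respectively. Put $\sigma_i=1$ if $s_i$ is basic and $\sigma_i=-1$ otherwise.

A regular basis *follows* $h$ if

- every test node of layer $i$ uses digit $h_i$, and every entry node off the graph of $h$ uses level 0,
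- no root other than $z_h$ is basic,
- no basic variable occurs in the sum $X_l$ of a closed gate or the sum $P$ of an engaged lock.

For such a basis, let $W_\nu$ be the mean of $4^l$ over the levels used on the graph of $h$ in network $\nu$. Let the objective be the second or third function in (2.8). Define $\lambda_\nu$ as the cost of $o_\nu$ if $o_\nu$ is basic, and as the cost of $z_{\nu,h}$ divided by $W_\nu$ otherwise. Put

$$\lambda=\lambda_1+\lambda_2,\qquad \xi=\lambda_1-\lambda_2.$$

The basis is in *phase* 0 if $\sigma_1=\sigma_2=\sigma_3$. It is in phase $j\in\{1,2\}$ if $|\xi|=\lambda/3>0$ and $\xi\sigma_i<0$ holds exactly for $i\le j$.

**Lemma 3.1.** *Suppose that a basis follows $h$ and is in phase $j$. Its nonbasic variables have the following gains.*

1. *The shuttle has the gains of minimizing $\xi\psi$ over (2.2). Along the runs of Lemma 2.1, its rates have absolute values in $[30|\xi|/L,60|\xi|/L]$.*
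2. *The variable of switch $i$ has gain $2\xi\sigma_i$.*
3. *The variable of a gate has gain $\lambda\chi_j$ if the gate is closed, and $-\lambda\chi_j$ otherwise. The variable of a lock has gain $-\lambda\mu_j$ if the lock is free, and $\lambda\mu_j$ otherwise.*
4. *A network variable has a base gain, from which we subtract $\lambda\chi_j$ if it occurs in a closed gate, and $\lambda\mu_j$ for every engaged lock in which it occurs. The base gain is*
   - *$\lambda_\nu(1-4^{l-l'})$ for an arc of level $l'$ at a graph node using level $l$,*
   - *at most $0$ for the other level arcs and for roots other than $z_h$,*
   - *at most $2\lambda_\nu$ for a digit arc,*
   - *$\lambda_\nu$ minus its cost for $o_\nu$, and $\lambda_\nu W_\nu$ minus its cost for $z_{\nu,h}$.*

*Proof.* Give a test node the potential $V=1$ if the basic arcs lead from it to acceptance, and $V=-1$ otherwise. Then $V[a,v,0]=1$ exactly when $v=h(a)$. An entry node using level $l$ gets the potential $4^lV[a,v,0]$. For each network, add to the objective the zero expression

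$$\lambda_\nu\Big(\beta_\nu-(\text{left side of (2.3)})+\sum_{\text{nodes}}V\cdot(\text{outflow}-\text{inflow})\Big).$$

An arc that takes $\theta$ units from its tail per unit of value now has gain $\lambda_\nu(V(\text{head})-\theta V(\text{tail}))$. Here $V(\text{head})$ is $1$ for an accepting arc and $-1$ for a rejecting arc. The gain of a root is $\lambda_\nu$ times the mean potential of its graph, minus its cost.

A polynomial other than $h$ agrees with $h$ at fewer than $r$ points. Its mean potential is thus at most $(r4^K-(t-r))/t\le0$. This gives the base gains, and they vanish on basic variables.

The remaining term is

$$\lambda_1\beta_1+\lambda_2\beta_2=\text{const}+\xi\psi+\lambda D_0+\xi\sum_i(s_i-s_i').$$

The term $\xi\psi$ gives assertion 1. Eliminating the basic switch variables gives assertion 2 and leaves

$$\lambda D_0+\tfrac32\sum_i\xi\sigma_i(D_{i-1}-D_i)=\lambda D_j,$$

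where we use $D_0=D_3$ and the definition of the phases. Now substitute $g=X_l-G$ in closed gates, $w=P-Y$ in engaged locks, and $w=-w'$ in stuck locks. Only nonbasic variables remain, and we obtain assertions 3 and 4. □

**Lemma 3.2.** *At a regular basis, the following exchanges take place.*

1. *An entering $G$ replaces $g$. An entering $g$ replaces $G$ if $X_l=0$. An entering $w$ replaces $Y$ if $P=0$, and $w'$ otherwise. An entering $Y$ or $w'$ replaces $w$. An entering switch variable replaces its partner.*
2. *If both idle variables are basic, an entering arc replaces the basic arc at its node.*
3. *Suppose that the basis follows $h$. An entering shuttle variable replaces its partner. If all locks are free, then $z_{\nu,h}$ and $o_\nu$ replace each other. If also $z_{\nu,h}$ is basic, an entering level arc on the graph whose gate is open replaces the basic arc at its node.*

*Proof.* In case 1, the entering variable affects the networks only through $\beta_1$ and $\beta_2$. The flows are merely rescaled, so every zero flow and every zero sum $X_l$ or $P$ stays zero. When a gate or lock variable enters, the only zero basic variables that can decrease are those of the same gate or lock, the switch variables, and $e$. When a switch variable enters, the only one is its partner. In each case the stated variable is zero, decreases, and has the smallest index among such variables.

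In case 2, all arcs are zero and the idle variables are positive. The basic arc at the node decreases, and every other basic arc that changes lies downstream. So that arc leaves.

In case 3, make the stated exchange and rescale the flows to satisfy (2.3). No rejecting arc gets flow. We obtain a different feasible point, supported on the basis and the entering variable, at which the stated variable has become zero. It is therefore the other end of the edge. Only that variable and variables in later groups have dropped to zero. □

A regular basis is *at rest* if all locks are free, every $\sigma_i=-1$, and $\mathbf u=\mathbf 0$. For the initial basis, we take the core at rest with both idle variables basic, all gates closed, and level 0 or digit 0 at every node. To this we add the variable $y_{F,\tau}$ of smallest $\tau$ in each equation (2.9).

This is a feasible basis. Indeed, the equations determine in turn the shuttle, the arcs, $g$, $w'$, the switches, the idle variables, $Y$, $e$, and $y$, and all these values are nonnegative.

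**Theorem 3.1.** *If $\eta>0$ is sufficiently small, Dantzig's simplex method started at this basis solves the extension and generates at least*

$$2K|J|(L2^k-1)$$

*different BFSs. This holds for every way of breaking ties between entering variables.*

The proof occupies the next section.

## 4. Proof of Theorem 3.1

We first treat the three objectives of one polynomial separately.

**Lemma 4.1.** *Let $h\in J$. Start from a regular basis at rest with both idle variables basic, and minimize the three functions (2.8) over the core in turn. However entering ties are broken, the following hold.*

- *Each run is finite and ends with all variables of its objective nonbasic.*
- *In the first two runs, every entering variable has rate at least $10^{-6}$.*
- *No root other than $z_h$ enters.*
- *The third run makes at least $2K(LN-1)$ nondegenerate pivots and ends at rest with both idle variables basic.*

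*Proof.* The leaving variables are given by Lemma 3.2 throughout.

*First run.* The idle variables have cost zero, so the equations (2.3) have multiplier zero. The shuttle, locks, and switches therefore have gain zero. Substitute $G=X_l-g$ in the open gates. Then each of their variables $g$ has gain 1, each nonbasic $G$ has gain $-1$, and all arcs have nonnegative costs.

For each node, let $C\ge0$ be the cost of sending one unit from it along basic arcs. The reduced cost of a root is a mean of such values. So only arcs and variables $g$ can enter, and no gate opens. Between two closings of gates, each pivot lowers $C$ at some node and raises it nowhere, since the network is acyclic. Thus the run is finite.

While a gate is open, some rate is 1. Suppose that all gates are closed and some node uses an arc of positive cost. Take such a node as far downstream as possible. Its arc of cost zero has gain at least 1, and so rate at least $10^{-6}$. Hence the run ends with all gates closed, digit $h_i$ throughout layer $i$, and level 0 everywhere. This basis follows $h$.

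*Second run.* By Lemma 3.1, $z_{\nu,h}$ has rate 1 as long as $o_\nu$ is basic. Since $\lambda\le2$ and $|\xi|\le1$, all other rates are at most $1/5$. So the two roots replace the two idle variables, and the run ends.

*Third run.* We divide it into $2K$ rounds, one for each gate in order of decreasing weight. We claim that the following conditions hold before and after every round.

- The basis follows $h$, both roots are basic, and all locks are free.
- In each network, all graph nodes use the same level, and exactly the gates up to this level are open.
- One of $\lambda_1,\lambda_2$ is twice the other. The next gate, if any, belongs to the network with the larger value.
- We have $\xi\sigma_i<0$ for all $i$, and the shuttle minimizes $\xi\psi$.

These conditions hold initially, with $(\lambda_1,\lambda_2)=(2,1)$. Let the next gate have level $l$ in network $\nu$. All rates below come from Lemma 3.1.

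**Step 1.** We are in phase 0. An arc whose gate is closed has gain at most $\lambda_\nu-\lambda\le0$, and no other level arc has positive gain. The idle variables and digit arcs have rates at most $10^{-4}\lambda$. The only other positive rates belong to the closed gates, and they are at least $10^{-3}\lambda$. So the next gate opens.

**Step 2.** As long as $1/2\le\lambda_1/\lambda_2\le2$, each nonbasic arc of level $l$ on the graph in network $\nu$ has rate $3\lambda_\nu/4\ge\lambda/4$. Also $|\xi|\le\lambda/3$, so all other rates are at most $\lambda/15$. These $t$ arcs therefore enter one after another. Together they divide $\lambda_\nu$ by 4, so the ratio stays in the stated range. At the end, $\xi$ has changed sign and again $|\xi|=\lambda/3$. The values $\lambda_1,\lambda_2$ stay fixed for the rest of the round.

**Step 3.** Switch 1 now has the largest rate, $\lambda/15$, and its pivot starts phase 1. In this phase, $w$ has rate $\lambda$ in every free lock, and switch 2 has rate $\lambda/150$. Engaged locks add at most $\lambda/L$ to any network gain. Since $L\ge10^4$, all other rates are at most $\lambda/500$.

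Thus each lock with $P=0$ becomes engaged, and each other lock becomes stuck. In each family, the basic members, if any, share one label and have a positive sum. So $P=0$ holds exactly when $P$ contains no basic variable, and the basis still follows $h$. Then switch 2 pivots and starts phase 2.

**Step 4.** In each stuck lock, $w'$ has rate $8L\lambda$, which exceeds all other kinds of rates. These locks become free.

Consider a label that has no basic variable. It occurs in at least $L/4$ engaged locks, so at least $(L/4)(8\lambda/L)=2\lambda$ is subtracted from the base gain of each variable with this label. None of these variables has positive gain. The other nonbasic network variables are roots different from $z_h$, arcs of level 0 on the graph, and arcs of the current level off the graph. Their gains are also nonpositive. The gates have gain zero.

The only positive rates are therefore

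$$\text{at least }\frac{10\lambda}{L}\ \text{ in the shuttle},\qquad \frac{28\lambda}{3L}\ \text{ in switch 3},\qquad\frac{8\lambda}{L}\ \text{ in the engaged locks}.$$

Shuttle pivots do not change the rates outside the shuttle. By the choice of weights, the improving shuttle pair of smallest index always enters. Since $\xi$ has changed sign, Lemma 2.1 shows that the shuttle makes $LN-1$ nondegenerate pivots.

**Step 5.** Switch 3 pivots, and we return to phase 0. In each engaged lock, $Y$ has rate $\lambda$, while all other rates are at most $\lambda/500$. So all locks become free. This restores the four conditions.

After $2K$ rounds, all gates are open and $\lambda_1=2\lambda_2$. In particular $\xi>0$, so the basis is at rest. Only idle variables and digit arcs can have positive rates, and the largest is that of $o_2$. It enters and makes $\lambda_2=0$. We still have $\xi>0$, and $o_1$ enters next. The run then ends. □

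*Proof of Theorem 3.1.* We show that the method performs the runs for $f_1,f_2,\dots$ in order. Suppose that the run for $f_\tau$ is about to begin. Suppose also that each equation (2.9) has the basic variable $y_{F,\tau(F)}$, where $\tau(F)$ is its smallest index with $\tau(F)\ge\tau$. This holds initially with $\tau=1$.

Eliminate these variables from (2.10). On the core we obtain

$$\eta^\tau\big(f_\tau+O(\eta)\big),$$

together with positive costs on the roots of earlier polynomials. Those roots are nonbasic, so these costs only lower their own rates. A nonbasic $y_{F,\tau'}$ has gain $\eta^{\tau(F)}-\eta^{\tau'}$. Its rate is at most $2\cdot10^{-7}\eta^\tau$, and at most $\eta^{\tau+1}$ if $3\mid\tau$.

There are finitely many bases, and the constraints do not depend on $\eta$. Hence, for small $\eta$, Lemma 4.1 shows that until the run ends, the entering variable is a core variable of largest rate for $f_\tau$. The basic variables of (2.9) equal $1+F\ge1$ and never attain the minimum ratio. So the run proceeds as in Lemma 4.1.

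If $3\mid\tau$, our suppositions now hold for $\tau+1$. Otherwise, all variables of each summand $F$ of $f_\tau$ are now nonbasic. The positive rates in the core are thus $O(\eta^{\tau+1})$, and they remain so as these summands are removed.

In an equation with $\tau(F)=\tau$, a later variable of weight $\omega$ has rate $\omega\eta^\tau(1+O(\eta))$. The weights strictly decrease, so each such equation moves to its next index. No core variable changes. This gives our suppositions for $\tau+1$.

After the last run, all variables of positive cost are nonbasic, and the basis is optimal. Each $h\in J$ has contributed at least $2K(LN-1)$ nondegenerate pivots. □

## 5. Lower Bounds

It remains to fit the extension to the given values of $m$, $n$, and $\kappa=\gamma/\delta$.

**Theorem 5.1.** *Let ties in the ratio test be broken by the smallest index. For every $\varepsilon\in(0,1)$, there are $c>0$ and $\kappa_0$ such that*

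$$M(m,n,\delta,\gamma)\ge c\,nm\kappa\log\min\{\kappa,m\}$$

*whenever $m\le n\le m^{1/\varepsilon}$ and $\kappa_0\le\kappa\le2^{(1-\varepsilon)\min\{m,n/2\}}$.*

*Proof.* Since $\kappa\le2^m$, a large $\kappa_0$ makes both $\kappa$ and $m$ large. Set

$$r=\lceil4/\varepsilon\rceil,\qquad k=\lfloor\log_2\kappa\rfloor-32,\qquad K=\big\lfloor\tfrac1{10}\log_2\min\{\kappa,m\}\big\rfloor,$$

and choose a prime $p\in[m^{1/4},2m^{1/4}]$. For a small $\theta\in(0,1)$ depending only on $\varepsilon$, choose a power of two $L\in(\theta m/2,\theta m]$ and a set $J$ of $\lfloor\theta n\rfloor$ polynomials. Such a set exists because $p^r\ge n$. We have $t\le2rm^{1/5}$ and $t4^K\le2r\kappa^{2/5}$, so (2.1) holds for large $\kappa_0$.

Now $k\le(1-\varepsilon)m$, $2k\le(1-\varepsilon)n$, and $p^3\le8m^{3/4}$. By Lemma 2.2, the extension has at most $m$ equations and $n$ variables if $\theta$ is small and $\kappa_0$ is large.

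Multiply its right hand side by $2^{k+1}\delta$. The pivots do not change, and all positive components of BFSs now lie in $[\delta,2^{k+32}\delta]\subseteq[\delta,\gamma]$. The number $2K|J|(L2^k-1)$ in Theorem 3.1 has the required order. □

## 6. Upper Bounds and Tightness

This section uses its own notation and applies to any tie-breaking. Its starting point is the decrease of the optimality gap proved in [9, 12]. The first bound below removes $m$ from the logarithm in (1.2), as Scherrer [11] does by another argument for Markov decision problems. The second uses the covering argument of Hansel [4] and of Katona and Szemerédi [5]. The coordinate maxima in its proof resemble the max central path of [1].

**Theorem 6.1.** *For $n\ge m\ge1$ and $\kappa\ge2$, we have*

$$M(m,n,\delta,\gamma)\le n\big(1+m\kappa\log(1+\kappa)\big), \tag{6.1}$$

*and (1.4) holds with an absolute constant.*

*Proof.* At a nonoptimal BFS, let $\rho$ be the optimality gap and $-\Delta$ the smallest reduced cost. Evaluating the dictionary at an optimal BFS gives $\rho\le m\gamma\Delta$. A nondegenerate pivot lowers $\rho$ by at least $\delta\Delta$, so it multiplies $\rho$ by at most $1-1/(m\kappa)$.

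Write $\rho=\mathbf d^\top\mathbf x$, where $\mathbf d\ge\mathbf 0$ is an optimal dual slack vector. For this argument, number its components so that $d_1\le\dots\le d_n$, and put $S_j=d_1+\dots+d_j$. Let $j$ be the smallest index with $\rho\le\gamma S_j$. As $\rho>\gamma S_{j-1}$, some $x_i$ with $i\ge j$ is positive, and so $\rho\ge\delta d_j$. Hence

$$\frac{\gamma S_j}{1+\kappa}\le\rho\le\gamma S_j. \tag{6.2}$$

At most $1+m\kappa\log(1+\kappa)$ nondegenerate pivots start in each of these $n$ intervals. This proves (6.1).

Put $E=2m^2$ and $R=\log\kappa/\log E$. If $R<1$, then (1.4) follows from (6.1), so assume $R\ge1$. Call a nondegenerate pivot *slow* if $\gamma\Delta\le\rho$. Every other nondegenerate pivot multiplies the gap by at most $1-1/\kappa$. By (6.2), there are $O(n\kappa\log\kappa)$ of those.

Select the first slow pivot. Then repeatedly select the first slow pivot whose gap is at most $E^{-2}$ times that of the last selected one. For $t=1,\dots,T$, let $\mathbf x^t$, $\rho_t$, and $\bar{\mathbf c}^t$ be the BFS, the gap, and the reduced cost vector just before the $t$-th selected pivot. The number of slow pivots is at most

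$$T(1+2m\kappa\log E). \tag{6.3}$$

We have $(\bar{\mathbf c}^t)^\top\mathbf x^u=\rho_u-\rho_t$, and the negative terms of this sum total at least $-m\rho_t$. Therefore

$$\bar c_i^{\,t}x_i^u\le m\max\{\rho_u,\rho_t\}\qquad\text{for all }i,t,u.$$

If $s<t$, some index $i$ satisfies $\bar c_i^{\,t}x_i^s\ge\rho_s/(2m)$. We call it a *witness* for $(s,t)$. It satisfies $x_i^s>0=x_i^t$, and for every $u>s$,

$$x_i^u\le E\,x_i^s\,\frac{\max\{\rho_u,\rho_t\}}{\rho_s}\le E^{-(\min\{u,t\}-s)}x_i^s.$$

In terms of the nonincreasing function $U_i(t)=\max_{u\ge t}x_i^u$, this gives

$$U_i(s+1)\le E^{-1}U_i(s),\qquad U_i(t)\le E^{-(t-s)}U_i(s). \tag{6.4}$$

Split $\{1,\dots,T\}$ into at most $n$ blocks of consecutive indices, on each of which the nonempty set $\{i:U_i(t)>0\}$ is constant. For every pair $s<t$ in one block, choose a witness $i$, and put $s$ into a set $A_i$ and $t$ into a set $B_i$. The sets $A_i$ and $B_i$ are disjoint. For these pairs, all values of $U_i$ in (6.4) lie in $[\delta,\gamma]$.

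The first inequality of (6.4) shows that $|A_i|\le R$. To bound $|B_i|$, take its largest element $t$ with a corresponding $s$, remove the elements in $(s,t]$, and repeat. The intervals so obtained are disjoint. By the second inequality, their total length is at most $R$. Hence $|B_i|\le R$.

Independently for each $i$, delete all elements of $A_i$ or all elements of $B_i$, with equal probabilities. At most one element of each block survives. If $t$ belongs to $a_t$ of these sets, it survives with probability $2^{-a_t}$. Since $\sum_ta_t\le2nR$, convexity gives

$$n\ge\sum_t2^{-a_t}\ge T\,2^{-2nR/T}.$$

Thus $(T/n)\log_2(T/n)\le2R$, and so $T=O(nR/\log(2+R))$. Substituting this into (6.3) proves (1.4), because $\log(2m)\le\log E\le2\log(2m)$. □

Theorem 5.1 and (6.1) together determine the order of $M$ in the polynomial range.

**Corollary 6.1.** *Let ties in the ratio test be broken by the smallest index. For every $C\ge1$, there is $\kappa_0$ such that*

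$$M(m,n,\delta,\gamma)=\Theta\Big(nm\,\frac\gamma\delta\,\log\frac\gamma\delta\Big)$$

*whenever $m\le n\le m^C$ and $\kappa_0\le\gamma/\delta\le m^C$. The implied constants depend only on $C$.*

*Proof.* Take $\varepsilon=1/(2C)$. A large $\kappa_0$ forces $m$ to be so large that $m^C\le2^{m/4}$, and Theorem 5.1 applies. Moreover, $\log\min\{\kappa,m\}\ge C^{-1}\log\kappa$. □

**Corollary 6.2.** *Under the same tie-breaking rule, consider a sequence of parameters with $m\to\infty$, $m\le n\le m^{O(1)}$, and $\kappa\ge2$. The bound (1.2) stays within a constant factor of $M(m,n,\delta,\gamma)$ if and only if $\log\kappa=\Theta(\log m)$.*

*Proof.* If $\log\kappa=\Theta(\log m)$, apply Corollary 6.1. Otherwise $\log\kappa/\log m$ tends to $0$ or to $\infty$ along a subsequence. The ratio of $M$ to (1.2) then tends to zero, by (6.1) in the first case and by (1.4) in the second. □
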